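# Decentralized Optimization Over Almost Static Graphs: Lower Bounds and a log log χ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized first-order minimization of an average of smooth, strongly convex functions with condition number $\kappa$, over graphs whose Laplacians have condition number at most $\chi$. Metelev et al. showed that two edge changes per round can force $\Omega(\chi\sqrt\kappa\log\frac1\varepsilon)$ communication rounds. Their changes accumulate, so their graphs drift apart by $\Theta(\chi)$ edges. We prove the same bound for unweighted graphs of degree at most three that change by at most two edges per round and always stay within $\lceil\log_2\log_2\chi\rceil$ edges of one fixed graph. More generally, if each graph is obtained from a fixed graph by at most $a\ge2$ insertions and $d\ge1$ deletions, the lower bound holds with $\min\{\chi,\,a\chi^{1-2^{-d-1}}\}$ in place of $\chi$. For at most $r\ge4$ modifications in total, it holds with $\chi^{1-2^{1-r}}$. Both bounds are tight up to absolute constants when message size is unrestricted and there are at most $2^{\chi^{1/4}}$ nodes. In that setting, acceleration is lost completely at distance $\log_2\log_2\chi\pm O(1)$ from a static network.

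## 1 Introduction

A network of $n$ agents has to solve
$$
\min_x\ f(x)=\frac1n\sum_{v}f_v(x), \tag{1}
$$
where $f_v$ is known only to agent $v$. The agents exchange vectors in synchronous rounds, along the edges of a graph that may depend on the round. Optimal communication complexities for (1) typically have the form $F\sqrt\kappa\log\frac1\varepsilon$ as $\varepsilon\to0$. We call $F$ the *network factor*.

Metelev, Beznosikov, Rogozin, Gasnikov and Proskurnikov [1] use two different notions of a slowly varying network. Their accelerated method for Markovian networks benefits when all gossip matrices stay close to one matrix, and their Example 1 illustrates this with graphs that differ in at most $\Delta$ edges. Their deterministic lower bound $F=\Omega(\chi)$ only keeps *consecutive* graphs close. We ask how much of that lower bound survives when *all* graphs of the sequence must be close to each other.

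**Related Work.** The optimal network factor is $\sqrt\chi$ for static graphs [2, 3] and $\chi$ for arbitrary sequences of connected graphs [4]. Limits on the number of changes per round were introduced in [5], and [1] obtained the factor $\chi$ with two changes per round, using weighted Laplacians. The counterexamples in [1, 4] contain graphs that differ in $\Theta(\chi)$ edges.

Acceleration is possible when the graphs share a well-conditioned spanning subgraph [5]. Dvinskikh et al. [6] obtain the factor $\sqrt\chi+\chi/\tau$ when detected changes are $\tau$ rounds apart, and $\sqrt\chi+\min\{\beta\chi^2,\chi\}$ when consecutive normalized matrices differ by at most $\beta$ in norm. These hypotheses do not follow from a bound on the number of modified edges. If only the condition number of $f$ is controlled, a factor logarithmic in the network size appears in the lower bounds, both for static [7] and for time-varying [8] networks.

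The closest model in distributed computing is broadcasting with a bounded number of moving link faults. Chlebus, Diks and Pelc [9] bound its duration in terms of the diameter. That model has no inserted edges and no spectral constraint.

**Our contribution.** We determine the network factor in three models.

| Restriction on the whole sequence | Network factor |
|---|---|
| At most $a\ge2$ insertions and $d\ge1$ deletions relative to a fixed graph | $\Theta\big(\min\{\chi,\ a\chi^{1-2^{-d-1}}\}\big)$ |
| At most $r\ge4$ modified edges relative to a fixed graph | $\Theta\big(\chi^{1-2^{1-r}}\big)$ |
| Any two graphs differ in at most $\Delta\ge8$ edges | $\Theta_\Delta\big(\chi^{1-2^{1-\lfloor\Delta/2\rfloor}}\big)$ |

Here $\chi$ and $\kappa$ exceed absolute constants. The upper bounds assume $\log_2n\le\chi^{1/4}$ and use messages of unrestricted size, which the algorithm class of [1] permits. The lower bounds use unweighted graphs of bounded degree, with at most $\chi$ nodes and at most two edge changes per round.

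Thus four modified edges force the factor $\chi^{7/8}$, five force $\chi^{15/16}$, and each further edge halves the gap in the exponent. The constants in the first two rows are absolute. Consequently, the drift $\Theta(\chi)$ in Theorem 2 of [1] can be reduced to $\log_2\log_2\chi+O(1)$, and in the stated range of $n$ no further.

## 2 Preliminaries

Logarithms are to base two, and $[N]=\{1,\dots,N\}$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript indicates otherwise.

### 2.1 Smoothness and strong convexity

Each $f_v$ is defined on a real Hilbert space. It is $L$-smooth, meaning that $\nabla f_v$ is $L$-Lipschitz, and $\mu$-strongly convex, meaning that $f_v-\frac\mu2\|\cdot\|^2$ is convex. We write $\kappa=L/\mu$ and denote the solution of (1) by $x^*$. Given a common starting point $x^0$, an *$\varepsilon$-solution* is a point $x$ with $\|x-x^*\|^2\le\varepsilon\|x^0-x^*\|^2$.

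### 2.2 Laplacians

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph on $n\ge2$ nodes, with edge weights $w_e>0$. Its Laplacian is the symmetric matrix $W$ with
$$
x^\top Wx=\sum_{e=\{u,v\}\in\mathcal E}w_e(x_u-x_v)^2 .
$$
Its condition number is $\chi(W)=\lambda_{\max}(W)/\lambda^+_{\min}(W)$. We use two standard facts. First, $\lambda^+_{\min}(W)$ is the largest $\lambda$ such that $x^\top Wx\ge\lambda\min_c\sum_v(x_v-c)^2$ for all $x$. Second, $\max_vW_{vv}\le\lambda_{\max}(W)\le2\max_vW_{vv}$.

### 2.3 Almost static networks

**Definition 1.** A *$\chi$-network* is a sequence of connected graphs $\mathcal G_k=(\mathcal V,\mathcal E_k)$, $k\ge1$, with Laplacians $W_k$ satisfying $\chi(W_k)\le\chi$. The weights may change arbitrarily between rounds.

**Definition 2.** Given a fixed set $\mathcal F$ of *reference edges*, the *insertions* of round $k$ are the edges of $\mathcal E_k\setminus\mathcal F$, and its *deletions* are the edges of $\mathcal F\setminus\mathcal E_k$. A network has

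- *budget $(a,d)$* if, for some $\mathcal F$, every round has at most $a$ insertions and at most $d$ deletions;
- *radius $r$* if, for some $\mathcal F$, we have $|\mathcal E_k\triangle\mathcal F|\le r$ for all $k$;
- *spread $\Delta$* if $|\mathcal E_k\triangle\mathcal E_l|\le\Delta$ for all $k,l$.

Nothing is assumed about the spectrum of the reference graph. We set
$$
\Phi_{a,d}=\min\big\{\chi,\ a\chi^{1-2^{-d-1}}\big\},\qquad \Psi_r=\chi^{1-2^{1-r}} .
$$

## 3 Upper bounds

The results of this section show that the lower bounds of Section 4 are tight.

### 3.1 Consensus for almost static networks

In *flooding*, every node that holds a message sends it to all its current neighbors in every round. The *flooding time* is the least $T$ such that a message reaches all nodes within $T$ rounds, for every source and every starting round. By flooding their vectors together with their identifiers, the nodes compute an exact average in $T$ rounds.

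**Theorem 1.** *The flooding time $T$ of a $\chi$-network on $n$ nodes satisfies the following bounds.*

1. *If the network has budget $(a,d)$ with $a\ge2$, $d\ge1$ and $\Phi_{a,d}<\chi$, then $T=O(\Phi_{a,d}+\sqrt\chi\log n)$.*
2. *If it has radius $r\ge4$ and $\Psi_r\le\chi/2$, then $T=O(\Psi_r+\sqrt\chi\log n)$.*
3. *If it has spread $\Delta\ge8$ and $\Psi_r\le\chi/2$ for $r=\lfloor\Delta/2\rfloor$, then $T=O\big((2\Delta)^\Delta(\Psi_r+\sqrt\chi\log n)\big)$.*

The proof is in Section 3.3.

### 3.2 Decentralized optimization with exact consensus

**Corollary 1.** *Let $\log n\le\chi^{1/4}$. On $\chi$-networks, every node can obtain an $\varepsilon$-solution of (1) in $O(F\sqrt\kappa\log\frac1\varepsilon)$ rounds as $\varepsilon\to0$, where*

- *$F=\Phi_{a,d}$ for budget $(a,d)$ with $a\ge2$, $d\ge1$;*
- *$F=\Psi_r$ for radius $r\ge4$;*
- *$F=(2\Delta)^\Delta\Psi_{\lfloor\Delta/2\rfloor}$ for spread $\Delta\ge8$.*

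*Proof.* If the condition on $\Phi_{a,d}$ or $\Psi_r$ in Theorem 1 fails, then $F\ge\chi/2$. In this case we use ADOM+ [4], which needs $O(\chi\sqrt\kappa\log\frac1\varepsilon)$ rounds on every $\chi$-network.

Otherwise $T=O(F)$, because $\sqrt\chi\log n\le\chi^{3/4}\le F$. All nodes run identical copies of Nesterov's method on $f$, and compute each gradient of $f$ by flooding the local gradients. After $N$ iterations, $f(x^N)-f(x^*)\le4L\|x^0-x^*\|^2/N^2$ [10]. By strong convexity, $\lceil4\sqrt\kappa\rceil$ iterations halve the squared distance to $x^*$. It remains to restart the method $\lceil\log\frac1\varepsilon\rceil$ times. ∎

The nodes need an upper bound on $T$, but not the reference graph. A message may contain up to $n$ vectors.

### 3.3 Proof of Theorem 1

Fix a source, and number the rounds so that flooding starts in round 1. Let $t(v)$ be the round in which $v$ receives the message, with $t(v)=0$ at the source. The *layer* of round $t$ is $\Lambda_t=\{v:t(v)=t\}$. Since every graph is connected, the layers are nonempty until flooding ends.

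For $b\ge1$, a *$b$-set* is a set of rounds $t_1<\dots<t_N$ with $b\le|\Lambda_{t_i}|<2b$ for all $i$. We bound the size of a $b$-set and then sum over powers of two.

Given a $b$-set, assign to each pair $e=\{u,v\}$ with $t(u)\le t(v)$ the possibly empty integer interval
$$
J(e)=\{i\in[N]:\ t(u)<t_i<t(v)\}.
$$
Then
$$
i\in J(e)\quad\Longrightarrow\quad e\notin\mathcal E_{t_i}, \tag{2}
$$
since otherwise $u$ would inform $v$ by round $t_i$. In particular, if round $t_i$ has at most $d$ deletions, then $i\in J(e)$ for at most $d$ reference edges. We say that $e$ *covers* an interval $I$ if $I\subseteq J(e)$. For $g\in\mathbb R^N$, write $g(J)=\sum_{i\in J}g_i$.

**Lemma 1.** *Let $g\in\mathbb R^N$ and $\phi_i=g_1+\dots+g_i$. For every round $k$,*
$$
b\min_c\sum_{i=1}^N(\phi_i-c)^2\ \le\ \chi\Big(4b\|g\|^2+2\sum_{e\in\mathcal E_k}g(J(e))^2\Big). \tag{3}
$$

*Proof.* Scale $W_k$ so that $\lambda_{\max}(W_k)=1$. All weighted degrees, and hence all weights, are then at most one. Put $x_v=\sum_{i:\,t_i\le t(v)}g_i$. This vector equals $\phi_i$ on $\Lambda_{t_i}$, so the left side of (3) is at most $\chi\,x^\top W_kx$.

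For $e=\{u,v\}$ with $t(u)\le t(v)$, we have $x_v-x_u=g(J(e))+\gamma_e$. Here $\gamma_e=g_i$ if $t(u)<t(v)=t_i$ for some $i$, and $\gamma_e=0$ otherwise. The edges meeting $\Lambda_{t_i}$ have total weight at most $2b$, so $\sum_ew_e\gamma_e^2\le2b\|g\|^2$. Now apply $(x_v-x_u)^2\le2g(J(e))^2+2\gamma_e^2$. ∎

The next lemma is the source of the exponent $1-2^{-d-1}$.

**Lemma 2.** *Suppose that every round of a $b$-set has at most $d$ deletions, and that one of its rounds has at most $a$ insertions, where $a\ge1$ and $d\ge0$. If $\chi\ge2^{2^d}$, then*
$$
N=O\big(a\sqrt\chi+a\chi^{1-2^{-d-1}}b^{-1/2}\big).
$$

*Proof.* Let $k$ be a round with at most $a$ insertions. The intervals $J(e)$ of these insertions cut $[N]$ into at most $2a+1$ intervals, each contained in or disjoint from every such $J(e)$. Fix one piece $I_0$. It suffices to bound $|I_0|$.

For $0\le j\le d$, let $N_j$ be the largest size of a nonempty interval $I\subseteq I_0$ covered by at least $d-j$ reference edges. Put $N_j=0$ if there is none. Thus $N_d=|I_0|$. With $\Sigma_j=\sum_{p<j}N_p$ and $Y=648\chi$, we claim that
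$$
N_j^2\le Y\,(1+\Sigma_j/b). \tag{4}
$$

We may assume $N_j\ge2$. Take an interval $I$ attaining $N_j$, and fix $d-j$ reference edges that cover it. Call the other reference edges *free*. Let $M=\lfloor N_j/2\rfloor$. Set $g=1$ on the first $M$ elements of $I$, $g=-1$ on the next $M$ elements, and $g=0$ elsewhere. The partial sums $\phi_i$ include the values $1,\dots,M,M-1,\dots,0$. Hence
$$
\min_c\sum_i(\phi_i-c)^2\ge M^3/6,\qquad\|g\|^2=2M.
$$
Since $g(I)=0$, we have $g(J(e))=0$ for the $d-j$ fixed edges and for all insertions of round $k$. For a free edge, $|g(J(e))|\le|J(e)\cap I|$.

Fix $i\in I$. At most $j$ free edges satisfy $i\in J(e)$, and their intervals $J(e)\cap I\cap[i,N]$ are nested. The $p$-th longest of these is covered by at least $d-j+p$ reference edges, so its size is at most $N_{j-p}$. The same holds to the left of $i$. Therefore
$$
\sum_{e\text{ free}}|J(e)\cap I|^2=\sum_{i\in I}\ \sum_{e\text{ free},\ i\in J(e)}|J(e)\cap I|\le2N_j\Sigma_j .
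$$
Lemma 1 gives $bM^3/6\le\chi(8bM+4N_j\Sigma_j)$. Using $N_j\le3M$, we get $M^2\le48\chi+72\chi\Sigma_j/b$, which implies (4).

Next we show by induction that $1+\Sigma_j\le4Y^{1-2^{-j}}$ for $0\le j\le d$. This is clear for $j=0$. If it holds for some $j<d$, then (4) and $b\ge1$ give $N_j\le2Y^{1-2^{-j-1}}$. Since $Y^{2^{-j-1}}\ge\chi^{2^{-d}}\ge2$,
$$
1+\Sigma_{j+1}\le4Y^{1-2^{-j}}+2Y^{1-2^{-j-1}}\le4Y^{1-2^{-j-1}} .
$$
Finally, (4) with $j=d$ yields $|I_0|\le\sqrt Y+2Y^{1-2^{-d-1}}b^{-1/2}$. ∎

A network of radius $r$ could spend almost all its modifications on deletions. The following lemma limits the number of such rounds.

**Lemma 3.** *Suppose that every round of a $b$-set has at most $r$ deletions, where $r\ge2$, and at most one insertion. Then*
$$
N=O\big(\sqrt{r\chi}+r\chi^{1-1/(r+2)}b^{-1/2}\big).
$$

*Proof.* Assume $N\ge3$. Put $M=\lfloor N/3\rfloor$ and $\theta=\max\{1,(M/b)^{1/(r+1)}\}$. Let $j$ be the largest integer for which some nonempty interval $I\subseteq\{M+1,\dots,2M\}$ with $|I|\ge M\theta^{-j}$ is covered by $j$ reference edges. Then $0\le j\le r$. By maximality, every other reference edge satisfies $|J(e)\cap I|\le|I|/\theta$.

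Let $s$ be a median of $I$. We apply Lemma 1 in round $t_s$. By (2), the $j$ covering edges are absent in this round. Also by (2), the interval of the inserted edge, if there is one, does not contain $s$. It is therefore disjoint from $I\cap[1,s]$ or from $I\cap[s,N]$. Let $I'$ be such a half, so that $|I'|\ge|I|/2$. Set $g=1/|I'|$ on $I'$ and $g=0$ elsewhere.

Then $\|g\|^2\le2\theta^r/M$, and the inserted edge contributes nothing to (3). Every reference edge present in round $t_s$ has $0\le g(J(e))\le2/\theta$, and $\sum_{e\in\mathcal F}g(J(e))\le r$. Moreover, $\phi_i=0$ for the first $M$ indices and $\phi_i=1$ for the last $M$. Hence
$$
\frac{bM}2\le\chi\Big(\frac{8b\theta^r}M+\frac{4r}\theta\Big).
$$
If $M\le b$, then $\theta=1$, and we obtain $M^2\le8(r+2)\chi$. If $M>b$, then $b\theta^r/M=1/\theta$, and we obtain $M^{r+2}b^r\le(8(r+2)\chi)^{r+1}$. Since $r/(r+2)\ge1/2$, both cases give the claim. ∎

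To pass from spread to radius, we use a kernel argument of the kind familiar from the sunflower lemma [11].

**Lemma 4.** *Let $\mathcal E_1,\dots,\mathcal E_N$ be edge sets, any two of which differ in at most $\Delta\ge1$ edges. Then at least $\frac12(2\Delta)^{-\Delta}N$ of them lie within distance $\lfloor\Delta/2\rfloor$ of a single edge set.*

*Proof.* Put $D_i=\mathcal E_i\triangle\mathcal E_1$, so that $|D_i|\le\Delta$. Choose an inclusion-maximal set $K$ such that $P=\{i:K\subseteq D_i\}$ has at least $(2\Delta)^{-|K|}N$ elements. Such a set exists because $K=\emptyset$ qualifies, and it satisfies $|K|\le\Delta$.

Consider the sets $D_i\setminus K$, $i\in P$. By maximality, each edge belongs to fewer than $|P|/(2\Delta)$ of them. So each of these sets meets fewer than $|P|/2$ of them, itself included. If at least half had size greater than $\Delta/2$, two of those would be disjoint. The corresponding $\mathcal E_i$ would then differ in more than $\Delta$ edges. Thus at least half have size at most $\lfloor\Delta/2\rfloor$. It remains to note that $D_i\setminus K=\mathcal E_i\triangle(\mathcal E_1\triangle K)$ for $i\in P$. ∎

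*Proof of Theorem 1.* Let $F=\Phi_{a,d}$ in part 1 and $F=\Psi_r$ in part 2. We show that every $b$-set has size
$$
N=O\big(\sqrt\chi+Fb^{-1/8}\big). \tag{5}
$$
Summing (5) over the powers of two $b\le n$ then proves both parts.

*Wide layers: $b>\chi^2$.* In part 1, the assumption $\Phi_{a,d}<\chi$ gives $\chi^{2^{-d-1}}>a\ge2$. In part 2, the assumption $\Psi_r\le\chi/2$ gives $\chi\ge2^{2^{r-1}}$. In both parts, therefore, a round has at most $\chi$ insertions and at most $\chi$ deletions. Take $g\equiv1$ in Lemma 1. Since
$$
\sum_{e\in\mathcal E_k}|J(e)|^2\le N\sum_{e\in\mathcal E_k}|J(e)|\le2\chi N^2,
$$
we get $bN(N^2-1)/12\le4\chi bN+4\chi^2N^2$. Hence $N^2\le1+48\chi+48N$, and $N=O(\sqrt\chi)$.

*Part 1, $b\le\chi^2$.* Lemma 2 gives $N=O(a\sqrt\chi+Fb^{-1/2})$. Since $d\ge1$, we have $a\sqrt\chi\le F\chi^{-1/4}\le Fb^{-1/8}$. This proves (5).

*Part 2, $b\le\chi^2$.* Put $q=2^{r-1}$ and $y=\chi^{-1/q}\le1/2$, so that $F=\chi y$. We split the $b$-set in two.

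Lemma 3 applies to the rounds with at most one insertion. For $r\ge4$ we have $q\ge r+2$, so
$$
r\chi^{-1/(r+2)}=ry^{q/(r+2)}\le r\,2^{1-q/(r+2)}\,y=O(y).
$$

Among the remaining rounds, let $a\in[2,r]$ be the least number of insertions. Each of these rounds has at most $d=r-a$ deletions. Lemma 2 applies to them, and
$$
a\chi^{-2^{-d-1}}=ay^{2^{a-2}}\le a\,2^{1-2^{a-2}}y\le2y .
$$

Altogether, $N=O(r\sqrt\chi+Fb^{-1/2})$. Since $r\le\log\chi$ and $F\ge\chi^{7/8}$, we have $r\sqrt\chi=O(F\chi^{-1/4})=O(Fb^{-1/8})$. This proves (5).

*Part 3.* The proof of (5) used the reference graph only in the rounds of the $b$-set. By Lemma 4, every $b$-set has a subset of relative size at least $\frac12(2\Delta)^{-\Delta}$ to which the argument for part 2 applies. So (5) holds with an additional factor $(2\Delta)^\Delta$, and we sum over $b$ as before. ∎

## 4 Lower bounds

### 4.1 First-order decentralized algorithms

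We use the algorithm class of [1, 2, 4]. Each node $v$ has a memory $\mathcal H_v$, initially $\{0\}$, so that $x^0=0$. Two operations are allowed.

1. A *local step* replaces $\mathcal H_v$ by a subset of $\operatorname{span}\{x,\nabla f_v(x),\nabla f_v^*(x):x\in\mathcal H_v\}$, where $f_v^*$ is the Fenchel conjugate.
2. The *$k$-th communication round* replaces $\mathcal H_v$ by a subset of the span of the memories of $v$ and its neighbors in $\mathcal G_k$.

A node outputs a vector from its memory. We count only communication rounds. The methods of Corollary 1 belong to this class.

### 4.2 Overview of main result

**Theorem 2.** *Let $a\ge2$ and $d\ge0$ be integers, let $\chi\ge10^8$, and let $L\ge64\mu>0$. There is a $\chi$-network with budget $(a,d)$ on at most $\chi$ nodes such that*

- *all Laplacians are unweighted;*
- *all degrees are at most 5, and at most 3 if $a=2$;*
- *consecutive graphs differ in at most two edges.*

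*Moreover, there are $L$-smooth, $\mu$-strongly convex functions $f_v:\ell_2\to\mathbb R$ such that every output $x$ of a first-order decentralized algorithm after $k$ rounds on this network satisfies*
$$
\|x-x^*\|^2\ge\Big(1-4\sqrt{\mu/L}\Big)^{10^6k/\Phi_{a,d}+2}\,\|x^0-x^*\|^2 .
$$

**Corollary 2.** *Let $\chi\ge10^8$ and $\kappa\ge64$. On $\chi$-networks with $\log n\le\chi^{1/4}$, the optimal worst-case network factor of first-order decentralized algorithms is*

- *$\Theta(\Phi_{a,d})$ for budget $(a,d)$ with $a\ge2$, $d\ge1$;*
- *$\Theta(\Psi_r)$ for radius $r\ge4$;*
- *$\Theta_\Delta(\Psi_{\lfloor\Delta/2\rfloor})$ for spread $\Delta\ge8$.*

*In particular, it is $\Theta(\chi)$ for radius $\lceil\log\log\chi\rceil$, and $\Theta(\chi\,2^{-2^{\sigma+1}})$ for radius $r=\log\log\chi-\sigma\ge4$.*

*Proof.* Corollary 1 gives the upper bounds. The networks of Theorem 2 satisfy $\log n\le\log\chi\le\chi^{1/4}$ and require $\Omega(\Phi_{a,d}\sqrt\kappa\log\frac1\varepsilon)$ rounds as $\varepsilon\to0$. Budget $(2,r-2)$ implies radius $r$ and spread $2r$, and $\Phi_{2,r-2}\ge\Psi_r$. The last assertion follows by substitution. ∎

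As in [1, 4], the counterexample delays information with a moving cut vertex. Our reference graph is a path with nested chords, and the chords passing over the cut vertex are deleted. Two inserted edges join the vicinity of the cut vertex to the ends of the path. They remove the bottleneck that the deletions would create, and the chord lengths can then decrease doubly exponentially with the level. This is why $\log\log\chi$ levels suffice.

### 4.3 An auxiliary lemma for Laplacians

The estimate $\chi\le2n\cdot\operatorname{diam}$ of [1] is too weak here, because our graphs have large diameter. We use a path comparison in the style of [12], separately at each scale. For a graph and a vector $x$, let $Q(x)$ be the sum of $(x_u-x_v)^2$ over its edges.

**Lemma 5.** *Consider a family of paths with at most $D$ edges each, repetitions allowed. Suppose that it is divided into groups of at most $B$ paths, and that paths in different groups are edge-disjoint. If $\delta_P$ is the difference of the values of $x$ at the ends of $P$, then $\sum_P\delta_P^2\le BD\,Q(x)$.*

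*Proof.* By the Cauchy–Schwarz inequality, $\delta_P^2\le D\sum_{\{u,v\}\in P}(x_u-x_v)^2$. Each edge lies on at most $B$ paths. ∎

### 4.4 Counterexample graph sequence

**Parameters.** Let $X$ be the largest power of two not exceeding $\chi/(2\cdot10^4)$. Then $X\ge2^{12}$. Put $q=2^{d+1}$, and let $z$ be the smallest power of two with $z\ge X^{1/q}$. Define
$$
B_j=X\,2^{-j}z^{-2^j}\quad(j\ge0),\qquad A=\min\{a-1,z\},\qquad m=AB_0 .
$$
We have $B_0=X/z\ge\frac12X^{1-1/q}\ge32$. Considering the two possible values of $A$, we get
$$
\frac{\Phi_{a,d}}{16\cdot10^4}\le\min\Big\{X,\ \frac a4X^{1-1/q}\Big\}\le m\le X. \tag{6}
$$
The lengths $B_j$ satisfy
$$
B_{j-1}^2/B_j=4X\,2^{-j}. \tag{7}
$$

Let $h\ge0$ be the first index with $B_h^2\le16X$. Since $B_d^2\le X^2z^{-q}\le X$, we have $h\le d$. If $h\ge1$, then (7) and $B_{h-1}^2>16X$ give $B_h>2^{h+2}\ge8h$. Thus $B_0>\dots>B_h$ are powers of two, all divisible by 8.

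**The reference graph.** Let $\mathcal V=\{0,1,\dots,m\}$. A *block of level $j$* is an interval $[iB_j,(i+1)B_j]\subseteq[0,m]$ with $i$ an integer. The multiples of $B_0$ are called *hubs*. The set $\mathcal F$ consists of the path edges $\{v,v+1\}$ and, for every block of each level $j=1,\dots,h$, the *chord*
$$
\{\,iB_j+4j,\ \ (i+1)B_j-4j\,\}.
$$
The residues $\pm4j$ modulo $B_h$, $1\le j\le h$, are distinct and nonzero. So the chords form a matching, and their endpoints are multiples of 4 that are not hubs.

**The graph with cut vertex $s$.** Let $m/4\le s\le3m/4$ and $i_s=\lfloor s/B_0\rfloor$. Let $s^-\le s\le s^+$ be the nearest integers on each side that are congruent to 2 modulo 4. We obtain $\mathcal G(s)$ from the reference graph in three steps.

1. Delete every chord $\{u,v\}$ with $u<s<v$.
2. Insert the two *tethers* $\{0,s^-\}$ and $\{s^++1,m\}$.
3. Insert a binary tree on the hubs in $[0,s]$, with edges $\{iB_0,\lfloor i/2\rfloor B_0\}$ for $1\le i\le i_s$. Insert another on the hubs in $(s,m]$, with edges $\{m-iB_0,\ m-\lfloor i/2\rfloor B_0\}$ for $1\le i\le A-1-i_s$.

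For $a=2$ we have $A=1$, and the third step inserts nothing.

**Lemma 6.** *The graph $\mathcal G(s)$ has at most $a$ insertions and $d$ deletions, and it has no edge $\{u,v\}$ with $u<s<v$. Its degrees are at most 5, and at most 3 if $a=2$. The graphs $\mathcal G(s)$ and $\mathcal G(s+1)$ differ in at most two edges.*

*Proof.* At most one chord of each level is deleted, and $A+1\le a$ edges are inserted. No inserted edge passes over $s$.

A node that is not a hub meets at most one chord or tether. The nodes $0$ and $m$ have degree at most 3. Other hubs exist only if $A\ge2$, and each meets two path edges and at most three tree edges.

The change from $s$ to $s+1$ depends on $s$ modulo 4.

- If $s\equiv0$, at most one chord is deleted.
- If $s\equiv1$, the left tether is replaced.
- If $s\equiv2$, the right tether is replaced.
- If $s\equiv3$ and $s+1$ is not a hub, at most one chord is restored.
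- If $s\equiv3$ and $s+1$ is a hub, this hub loses its edge in the right tree and gains one in the left tree.

In each case nothing else changes. ∎

**Lemma 7.** *The unweighted Laplacian of $\mathcal G(s)$ has condition number at most $\chi$.*

*Proof.* Fix $x\in\mathbb R^{\mathcal V}$. Let $Q^-$ and $Q^+$ be the values of $Q(x)$ for the subgraphs induced on $[0,s]$ and $[s,m]$. For $v<s$ put $v_j=B_j\lfloor v/B_j\rfloor$, and write
$$
x_v-x_s=(x_v-x_{v_h})+\sum_{j=1}^h(x_{v_j}-x_{v_{j-1}})+(x_{v_0}-x_0)+(x_0-x_s).
$$
We regard each term as a vector indexed by $v<s$ and bound its Euclidean norm by Lemma 5.

*First term.* Join $v_h$ to $v$ by path edges, and group the paths by $v_h$. Both the lengths and the group sizes are at most $B_h$. The squared norm is at most $B_h^2Q^-\le16XQ^-$.

*Term of level $j$.* Between $v_{j-1}$ and $v_j$ there are fewer than $B_{j-1}/B_j$ blocks of level $j$. They lie in $[0,s]$, so their chords are present, and each block can be crossed in $8j+1$ steps. Group the resulting paths by $v_{j-1}$. A group has at most $B_{j-1}$ paths and stays inside its own block of level $j-1$. By (7), the squared norm is at most $4(8j+1)2^{-j}XQ^-$.

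*Hub term.* Expand $x_{v_0}-x_0$ along the left tree. Say that the edge from hub $iB_0$ to its parent has depth $t$ if $2^t\le i<2^{t+1}$. A path to the root uses at most one edge of each depth. The $p$-th generation of descendants of hub $iB_0$ has at most $2^p$ members, and it is empty unless $2^pi\le A$. So the subtree of this hub has at most $2A/i$ hubs, and an edge of depth $t$ is used by at most $2^{1-t}m$ nodes $v$. The edges of depth $t$ therefore contribute a vector of squared norm at most $2^{1-t}XQ^-$.

*Last term.* The tether gives a path of at most five edges from $0$ to $s$. The squared norm is at most $5XQ^-$.

By the triangle inequality and $\sqrt{8j+1}\le j+3$,
$$
\Big(\sum_{v<s}(x_v-x_s)^2\Big)^{1/2}\le\Big(4+2\sum_{j\ge1}(j+3)2^{-j/2}+\sum_{t\ge0}2^{(1-t)/2}+\sqrt5\Big)\sqrt{XQ^-}\le43\sqrt{XQ^-}.
$$

For $v>s$, round up instead of down, and use the right tree and the right tether. Since $s^++1\le s+4$, there is again a path of at most five edges from $m$ to $s$. The same bound follows with $Q^+$. Hence
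$$
\sum_v(x_v-x_s)^2\le43^2X\,Q(x),
$$
so $\lambda^+_{\min}\ge1/(43^2X)$. By Lemma 6, $\lambda_{\max}\le10$. The condition number is at most $18490X\le\chi$. ∎

**The sequence.** Divide the rounds into *sweeps* $j=0,1,2,\dots$ of $m/2$ rounds each. An even sweep uses the graphs $\mathcal G(s)$ with $s=\frac m4,\frac m4+1,\dots,\frac{3m}4-1$. An odd sweep uses $s=\frac{3m}4,\frac{3m}4-1,\dots,\frac m4+1$. By (6) and Lemmas 6 and 7, this network has all the structural properties listed in Theorem 2.

### 4.5 Proof of Theorem 2

We split Nesterov's worst-case quadratic [10] between the two ends of the path, following [2, 13]. Let $\mathcal V_1=\{v<m/4\}$ and $\mathcal V_2=\{v>3m/4\}$, and define
$$
f_v(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\cdot
\begin{cases}
(x_1-1)^2+\sum_{i\ge1}(x_{2i}-x_{2i+1})^2,&v\in\mathcal V_1,\\[2pt]
\sum_{i\ge1}(x_{2i-1}-x_{2i})^2,&v\in\mathcal V_2,\\[2pt]
0,&\text{otherwise.}
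\end{cases}
$$
Each $f_v$ is $L$-smooth and $\mu$-strongly convex.

Each of $\mathcal V_1,\mathcal V_2$ contains a fraction $\alpha=\frac m{4(m+1)}\ge\frac15$ of the nodes. With the convention $x_0=1$, the optimality conditions for (1) read
$$
\mu x_i+\frac{\alpha(L-\mu)}2\,(2x_i-x_{i-1}-x_{i+1})=0,\qquad i\ge1 .
$$
So $x^*_i=\zeta^i$, where $\zeta\in(0,1)$ solves $2\mu\zeta=\alpha(L-\mu)(1-\zeta)^2$. In particular, $(1-\zeta)^2\le10\mu/(L-\mu)\le16\mu/L$.

Let $U_j$ be the span of the first $j$ coordinate vectors, with $U_0=\{0\}$. The Hessians are block diagonal, and $\nabla f_v^*$ is the inverse of $\nabla f_v$. It follows that a local step at $v$ preserves $U_j$ in the following two cases:
$$
j\text{ is even and }v\notin\mathcal V_1,\qquad\text{or}\qquad j\text{ is odd and }v\notin\mathcal V_2. \tag{8}
$$

We claim that, just before the round of sweep $j$ with cut vertex $s$,

- all memories lie in $U_{j+1}$;
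- the memories of $s$ and of all nodes beyond it, in the direction of the sweep, lie in $U_j$.

Before the first round, the nodes of $\mathcal V_1$ have memories in $U_1$ and all other memories are zero, so the claim holds.

Suppose that it holds before a round of an even sweep $j$. By Lemma 6, the nodes $v\ge s+1$ have neighbors only in $[s,m]$. After the round, their memories therefore still lie in $U_j$, and all other memories lie in $U_{j+1}$. The nodes $v\ge s+1$ are outside $\mathcal V_1$, and the nodes $v\le s$ are outside $\mathcal V_2$. By (8), local steps preserve both inclusions. This proves the claim for the next round of the same sweep. If the sweep has ended, all memories lie in $U_{j+1}$, which gives the claim for the first round of sweep $j+1$. Odd sweeps are symmetric.

Round $k+1$ belongs to sweep $\lfloor2k/m\rfloor$. So any output $x$ after $k$ rounds lies in $U_p$ with $p=\lfloor2k/m\rfloor+1$, and
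$$
\|x-x^*\|^2\ge\sum_{i>p}\zeta^{2i}=\zeta^{2p}\|x^*\|^2\ge\Big(1-4\sqrt{\mu/L}\Big)^{4k/m+2}\|x^0-x^*\|^2 .
$$
By (6), $4/m\le10^6/\Phi_{a,d}$, which completes the proof. ∎

## 5 Conclusion

The lower bound $\Omega(\chi\sqrt\kappa\log\frac1\varepsilon)$ of [1] holds for unweighted graphs of degree at most three that change by at most two edges per round and stay within $\lceil\log\log\chi\rceil$ edges of a fixed graph. Among networks with at most $2^{\chi^{1/4}}$ nodes, this distance is optimal up to an additive constant. Below the threshold, insertions and deletions have very different effects. Once two insertions are available, the network factor grows linearly with the number of insertions, whereas each deletion halves the gap between the exponent of $\chi$ and one.

Two questions about the upper bounds remain open. The first is whether the restriction on $n$ can be removed when every local function is $L$-smooth and $\mu$-strongly convex. The second is whether the same network factors can be attained with a constant number of vectors per message.
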